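# Deciding First-Order Logic in Initial Algebras with Finite Variants: A Classification by Constructors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constructor-based reachability logic discharges its constraints by variant satisfiability, which handles only quantifier-free formulas and needs a compactness hypothesis on the constructors. We prove that if a many-sorted equational theory has the finite variant property and no associative constructor, then the *entire first-order theory* of its initial algebra is decidable. Constructors may be commutative and may satisfy non-left-linear equations, so every subterm-convergent theory is covered. The proof shows that structural induction is complete for these algebras, over the decidable theory of their free constructors. When constructors may also be associative, with or without commutativity and identity, we determine exactly the constructor signatures over which all finite variant theories remain decidable. For topmost rewrite theories built on such equational theories, containment of state predicates and inductiveness of first-order invariants become decidable.

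## 1 Introduction

Skeirik, Stefanescu and Meseguer [1] proposed a reachability logic that works for a wide class of user-defined rewrite theories. Its proof obligations are statements about the initial algebra of the user's equations. One of their guiding questions is how much of this reasoning can be automated. Their prototype relies on *variant satisfiability* [2], which decides quantifier-free formulas when the equations have the finite variant property (FVP) and the constructors are compact in the sense of [2].

This leaves two gaps. The first is *quantifiers*. That one pattern is contained in a union of others, or that a predicate is closed under transitions, is a $\forall\exists$ statement. The second is *equations between constructors*. The running example of [1] already has one, and for non-free constructors compactness has to be established case by case [3]. We therefore ask: (1) Does the finite variant property suffice to decide all first-order properties of the initial algebra? (2) If this depends on the constructors and their axioms, where exactly is the boundary?

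We answer both questions for many-sorted theories whose constructor axioms are commutativity, associativity, and identities of associative operators.

**Finite Variants in a Nutshell.** A convergent theory is FVP if the normal forms of the instances of each term are described by finitely many patterns. For example, take

$$\mathit{dec}(\mathit{enc}(x,k),k)\to x .$$

On irreducible arguments, $\mathit{dec}(y,k)$ is either irreducible, or $y=\mathit{enc}(x,k)$ and the result is $x$. Thus every operation becomes definable by pattern matching, provided that all variables range over the set $N$ of irreducible terms.

**The Irreducibility Obstacle.** The difficulty lies in that proviso. For left-linear rules without axioms, $N$ is a regular tree language and known results apply [11]. In the example it is not regular, because it imposes disequalities at unboundedly many positions. Even deciding whether one pattern meets $N$ is the classical ground reducibility problem [13, 14]. We need arbitrary alternations of quantifiers over $N$, together with equality and the constructors.

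Our solution is to enclose $N$ in a finite union of patterns, its *hull*. The hull is usually larger than $N$, but the conditions left over by quantifier elimination cannot distinguish the two. Moreover, the inclusion of $N$ in its hull is provable by structural induction. We never have to compute the hull: its existence makes induction complete, and proof search then decides every sentence.

**Our Contributions.** Section 2 gives preliminaries and states the classification. In particular, the answer to (1) is yes whenever no constructor is associative. Section 3 treats free constructors, Section 4 constructs hulls, and Section 5 proves completeness of induction and decidability. Section 6 shows that our conditions on the constructors are necessary. Section 7 draws the consequences for reachability logic, and Section 8 discusses related work.

## 2 Many-Sorted Theories, Variants and Constructors

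Signatures are finite and many-sorted, with non-empty sorts. Sets of equations are finite and unconditional.

A *constructor signature* $(\Omega,B_\Omega)$ is a signature in which some binary operators are declared commutative, associative, or both. An associative operator may also have a constant as two-sided identity. We write $\mathcal T=T_{\Omega/B_\Omega}$. Each element of $\mathcal T$ has a flattened form without superfluous identities, unique up to commutativity. Every constructor is injective in each argument when the others are fixed.

The sort $M$ of an associative operator $+$ is a *collection sort*. A $+$-*atom* is an element of sort $M$ that is not the identity and whose flattened form is not headed by $+$. Then $(\mathcal T_M,+)$ is the free semigroup or monoid, commutative or not, on the atoms. To avoid degenerate presentations, we assume that $+$ has at least one atom, and that it is declared commutative if it has exactly one.

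**Definition 1.** An *FVP theory over* $(\Omega,B_\Omega)$ is a theory $(\Sigma,E\cup B)$, with $B$ regular and linear, such that:

1. The rules $\vec E$ are strictly coherent, confluent and terminating modulo $B$.
2. It has a constructor decomposition $(\Omega,B_\Omega,\vec E_\Omega)$ as in [1]. That is, ground normal forms are $\Omega$-terms, ground $\Omega$-terms are closed under $=_B$, and on $\Omega$-terms $B$-equality and $\vec E,B$-irreducibility coincide with $B_\Omega$-equality and $\vec E_\Omega,B_\Omega$-irreducibility.
3. Every term $t$ has finitely many variants of which all its variants are $B$-instances. A *variant* of $t$ is a pair $((t\theta)!,\theta)$, where $\theta$ is a normalized substitution and $!$ denotes normal form [4, 5].

The constructors are *free* if $E_\Omega=\emptyset$.

Our algorithms receive the theory together with such a finite set of variants for each term $f(\bar x)$, $f\in\Sigma$. These sets are computable when $B$ has a finitary unification algorithm [5].

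Let $L$ be the set of lefthand sides of $\vec E_\Omega$, and let $N\subseteq\mathcal T$ be the set of irreducible elements. We identify the carrier of $T_{\Sigma/E\cup B}$ with $N$. For $\bar a,b\in N$,

$$T_{\Sigma/E\cup B}\models f(\bar a)=b\quad\Longleftrightarrow\quad \mathcal T\models\bigvee_{(u,\theta)}\exists\bar y\,(\bar a=\bar x\theta\wedge b=u). \tag{1}$$

Here $(u,\theta)$ ranges over the given variants of $f(\bar x)$ that consist of $\Omega$-terms. From left to right, $(b,\bar x\mapsto\bar a)$ is an instance of a given variant, which consists of $\Omega$-terms by condition 2. From right to left, $f(\bar a)=_{E\cup B}b$. So every $\Sigma$-formula has a *translation*, obtained by unnesting terms, applying (1), and relativizing to $N$ all quantifiers other than those in (1).

A sort $s$ *reaches* $s'$ if $s'$ is obtained from $s$ by passing zero or more times from the result sort of a constructor to one of its argument sorts. A sort $s$ is *infinite* if $\mathcal T_s$ is, that is, if $s$ reaches a cycle.

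**Definition 2.** $(\Omega,B_\Omega)$ is *monadic* if, for every associative constructor $+$ of sort $M$:

- (M1) $+$ is commutative.
- (M2) No argument sort of another constructor with result sort $M$ reaches a collection sort.
- (M3) Every non-associative constructor whose result sort is reachable from $M$ has at most one argument of infinite sort.

We then call the collection sorts *bag sorts*, and their elements *bags*. A monadic signature is *bounded* if there is a bound on the number of occurrences of maximal bag subterms in ground terms.

A monadic signature is unbounded iff there is a term $c[x,y]$ of some non-bag sort $s$ whose only variables are $x$ of sort $s$ and $y$ of a bag sort, each occurring once. Iterating such a term produces arbitrarily many bags. Conversely, a term with sufficiently many bags has a path with two nodes of the same sort, the upper one having a bag below an argument off the path. Both properties can therefore be checked on the signature.

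**Theorem 1 (Classification).** Let $(\Omega,B_\Omega)$ be a constructor signature.

1. If it is monadic and bounded, the initial algebra of every FVP theory over it has a decidable first-order theory.
2. If it is monadic and unbounded, the same holds for every FVP theory over it with free constructors. However, for some FVP theory over it, satisfiability in the initial algebra of a single disequation in one variable is undecidable.
3. If it is not monadic, the initial algebra of every FVP theory over it with free constructors has an undecidable first-order theory.

The decision procedures are uniform in the signature and the theory.

A signature without associative operators is trivially monadic and bounded. This gives:

**Corollary 1.** The initial algebra of an FVP theory whose constructor axioms are at most commutativity has a decidable first-order theory. In particular, taking $\Omega=\Sigma$, this holds for every finite convergent rewrite system with the FVP, and hence for every subterm-convergent theory.

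**A Running Example.** The QLOCK protocol of [1] has states consisting of three multisets of Peano numerals and a queue. Its equation $\mathit{dupl}(s\;i\;i)=\mathit{tt}$ is FVP and non-left-linear, and it makes $\mathit{dupl}$ a non-free constructor. Replace the subsort inclusions by singleton constructors. With the associative queue of [1], condition (M1) fails. If the queue is represented in the usual functional way by two cons-lists, the signature is monadic and bounded, and case 1 applies.

Other examples are cons-lists of multisets of numerals, which fall under case 2, and multisets of pairs of numerals, which fall under case 3.

## 3 Constrained Patterns over Free Constructors

In Sections 3–5 the signature is monadic. The *base sorts* are the finite sorts and the sorts reachable from a bag sort. They reach only base sorts, and a non-bag base sort reaches no bag sort. The remaining sorts are *tree sorts*, and they are infinite.

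A *tree constructor* is one whose result is a tree sort. A *tree term* is built from tree constructors and variables of any sort. A $\mathcal T$-*formula* is a first-order $\Omega$-formula that may also use the predicate $N$ *on base sorts*. A *base formula* is a $\mathcal T$-formula using base sorts only. We put

$$\mathit{Redex}(x)\;\equiv\;\bigvee_{l}\exists\,\mathit{vars}(l)\;(x=l),$$

where $l$ ranges over the members of $L$ that have the sort of $x$.

**Lemma 1.** Truth of base sentences is decidable.

*Proof.* We interpret the base sorts in the weak monadic second-order theory of finitely many successors, which is decidable [17].

By (M2) and (M3), an element of a non-bag base sort, or an atom of a bag sort, is uniquely of the form $c_n[\cdots c_1[c_0]\cdots]$. Here $c_0$ is a constructor applied to elements of finite sorts. Each other $c_i$ is a constructor applied to one hole of infinite sort and to elements of finite sorts. There are finitely many such letters, taken modulo commutativity. Code the element by the word $c_0\cdots c_n$. The codes of each sort form a regular language.

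With an extra letter $\#$, code a bag by the finite set

$$\{w\#^{i+1}\mid \text{bit } i\text{ of the multiplicity of the atom } w\text{ is }1\}.$$

The set of such codes and the graphs of the non-associative constructors are definable. The graph of $+$ is definable by quantifying over a finite set of carry bits. Hence $\mathit{Redex}$ is definable on base sorts.

A non-bag element is reducible iff a prefix of its code is a redex, or one of its letters contains a reducible argument of finite sort. The latter is a computable condition on finitely many letters. A bag $b$ is reducible iff $b=r$ or $b=r+b'$ for some redex $r$, or some atom of $b$ has a reducible argument. So $N$ is definable too. ∎

The next lemma adapts the classical elimination procedure for term algebras [6–9, 16].

**Lemma 2.** Every $\mathcal T$-formula $\varphi(\bar x)$ is effectively equivalent in $\mathcal T$ to a finite disjunction of *solved formulas*

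$$\exists\bar v\,(\bar x=\bar t\wedge\varepsilon\wedge\beta).$$

Here $\bar t$ are tree terms whose variables are exactly $\bar v$, the formula $\varepsilon(\bar v)$ is a conjunction of disequations between tree terms of tree sort, and $\beta(\bar v)$ is a base formula. Truth of $\mathcal T$-sentences is decidable.

*Proof.* The *guarded* formulas are generated from base formulas and equations between variables by the Boolean connectives and by $\psi\mapsto\exists\bar y\,(x=f(\bar y)\wedge\psi)$. Here $f$ is a tree constructor, and $x,\bar y$ are distinct variables. We work up to equivalence in $\mathcal T$.

(a) If $\psi$ is guarded and every variable of $\bar v$ occurs in the tree terms $\bar t$, then $\exists\bar v\,(\bar x=\bar t\wedge\psi)$ is guarded. To see this, decompose $\bar x$ along $\bar t$ by guards, identify each $v$ with its first occurrence, and add equations for the other leaves. An equation between tree terms decomposes into a Boolean combination of equations $x=t$, so it is guarded as well.

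(b) The negation of $\exists\bar y\,(x=f(\bar y)\wedge\psi)$ is

$$\bigvee_{g\ne f}\exists\bar z\;x=g(\bar z)\ \vee\ \exists\bar y\,(x=f(\bar y)\wedge\neg\psi\wedge\neg\psi').$$

Here $\psi'$ is $\psi$ with $y_1,y_2$ exchanged if $f$ is commutative, and is $\psi$ otherwise. Consequently every guarded formula is a disjunction of formulas $\exists\bar v\,(\gamma\wedge\eta\wedge\beta)$. In these, $\gamma$ is a list of guards introducing all of $\bar v$ from the free variables, $\eta$ consists of equations and disequations between tree variables, and $\beta$ is a base formula.

(c) In such a disjunct a free base variable occurs only in $\beta$. So guarded formulas are closed under quantifiers of base sort.

(d) Solve the equations in $\gamma\wedge\eta$ by the usual rules of unification modulo commutativity. These rules are valid in $\mathcal T$ for tree terms and introduce no new variables. Because of the guards, the image of each $v$ under a unifier is, modulo commutativity, a subterm of the image of a free variable. After renaming, each unifier thus yields a solved formula.

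(e) To quantify a tree variable $x$ existentially in a solved formula, delete its equation $x=t$. By decomposition and the occurs check, turn $\varepsilon$ into a disjunction of conjunctions of disequations $y\neq u$, where the variable $y$ does not occur in $u$. Move those of base sort into $\beta$.

Let $z$ be a tree variable that no longer occurs in the remaining terms $\bar t$. Once the other variables are fixed, each disequation containing $z$ excludes finitely many values of $z$. Since the sort of $z$ is infinite, we may delete $z$ and these disequations. After doing so for every such $z$, the only bound variables absent from $\bar t$ have base sort. The result is guarded by (a) and (c).

Atomic formulas are guarded by (a) and (c), after naming their base subterms by variables. By (c)–(e), all formulas are guarded, and (d) gives the normal form. A guarded sentence is a base sentence, so Lemma 1 decides it. ∎

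With free constructors $N=\mathcal T$, so translations are $\mathcal T$-formulas. This proves the decidability claim of Theorem 1(2).

## 4 Pattern Hulls of Canonical Forms

Fix $d\geq1$ such that every position in a term of $L$ has length at most $d$, and every non-variable position has length less than $d$.

Call a constructor *plain* if its result is not a bag sort. An element of a non-bag sort has the form $f(\bar c)$ with $f$ plain, uniquely up to commutativity. We call $\bar c$ its *children*. Bags have no children. Let $D_i(a)$ be the set of elements reached from $a$ in at most $i$ child steps. Its size is bounded in terms of $i$. The $\mathcal T$-formula $\mathit{Clear}(a)$ says that $D_d(a)$ contains no bag.

**Definition 3.** For $S\subseteq\mathcal T$, write $a\sqsubseteq_S b$ if there is a sort-preserving map $h:D_d(a)\to\mathcal T$ such that:

- $h(a)=b$;
- $h$ fixes every element of $S\cap D_d(a)$;
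- $h(f(\bar c))=f(h(\bar c))$ whenever $f$ is plain and $f(\bar c)\in D_{d-1}(a)$.

Intuitively, $b$ has the same shape as $a$ near the root. It satisfies all equalities that $a$ satisfies there, including equalities with members of $S$. The next lemma shows that this relation passes to contexts.

**Lemma 3.** Let $U$ be a finite, subterm-closed set of terms of depth at most $m$, built from plain constructors, one variable $z$, and elements of $\mathcal T$ used as constants. Let $S$ be the union of the sets $D_{d+m}(u)$ over all $z$-free $u\in U$. If $a\sqsubseteq_S b$, then a single map $h$ witnesses $u(a)\sqsubseteq_\emptyset u(b)$ for all $u\in U$, and is the identity on $D_d(u)$ for all $z$-free $u\in U$.

*Proof.* If $a\in S$, then $b=a$ and the identity works. Otherwise let $h_0$ witness $a\sqsubseteq_S b$. Put

$$W_0=\bigcup_{u\in U\ z\text{-free}}D_d(u),\qquad W_1=\{u(a)\mid u\in U \text{ contains } z \text{ properly}\}.$$

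Let $h$ be $h_0$ on $D_d(a)$ and the identity on $W_0$. These agree on the overlap, because $W_0\subseteq S$.

Every member of $W_1$ has $a$ as a proper descendant within $m$ steps. So $W_1$ is disjoint from $D_d(a)$, since the child relation is acyclic. It is disjoint from $W_0$, since $a\notin S$. The children of a member of $W_1$ lie in $\{a\}\cup W_0\cup W_1$. We can therefore extend $h$ to $W_1$ recursively by $h(f(\bar c))=f(h(\bar c))$, and the order of commutative arguments does not affect the result.

By induction on $u$, we have $h(u(a))=u(b)$. The set $D_d(u(a))$ lies in the domain of $h$. An element of $D_{d-1}(u(a))$ lies in $W_1$, in $D_{d-1}(a)$, or in $D_{d-1}(u')$ for a $z$-free $u'\in U$. In each case $h$ commutes with its decomposition. ∎

Let $z$ be a tree variable, and let $u,u'$ be tree terms of tree sort. The following conditions are called *open in* $z$:

- (O1) $u\neq u'$;
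- (O2) $\mathit{Clear}(u)\wedge\neg\mathit{Redex}(u)$;
- (O3) $\neg\mathit{Redex}(u)$, provided that $z$ occurs in $u$ only at positions of length at least $d$.

**Lemma 4.** Let $\chi(z,\bar w)$ be a finite conjunction of conditions open in $z$. There is a $k$ such that for every value of $\bar w$ there is a set $S$ with $|S|\le k$ for which

$$a\sqsubseteq_S b\ \text{ and }\ \chi(b,\bar w)\quad\text{imply}\quad\chi(a,\bar w).$$

*Proof.* Substitute the values of $\bar w$ in the terms $u,u'$ of the conditions, and apply Lemma 3 to all their subterms. The size of the resulting $S$ is bounded independently of these values. Let $h$ be the map that the lemma provides.

(O1) If $u(a)=u'(a)$, applying $h$ gives $u(b)=u'(b)$.

(O2) The map $h$ sends a path of length at most $d$ from $u(a)$ to a bag to such a path from $u(b)$. So $u(a)$ is clear if $u(b)$ is. Suppose $u(a)$ is clear and equals $l\rho$ with $l\in L$. Then $l$ has no subterm of bag sort, so it uses plain constructors only. Hence $u(b)=h(l\rho)$ is the instance of $l$ under $x\mapsto h(x\rho)$.

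(O3) Subterms of $u$ that contain $z$ have tree sort, and a path of length at most $d$ cannot go below an occurrence of $z$. Hence every base-sorted element of $D_d(u(a))$ lies in $D_d(u'')$ for a $z$-free subterm $u''$, and is fixed by $h$. Suppose $u(a)=l\rho$. Let $\rho'$ agree with $\rho$ on base variables and send each tree variable $x$ to $h(x\rho)$. The map $h$ fixes the values of the maximal base subterms of $l$ and commutes with the constructors above them. So $u(b)=l\rho'$. ∎

**Lemma 5 (Hulls).** For each tree sort $s$ there are a set $X_s$, with $N_s\subseteq X_s\subseteq\mathcal T_s$, and a finite set $S_s$ such that:

- (H1) $X_s$ is definable by a $\mathcal T$-formula.
- (H2) If $b\in X_s$ and $b\sqsubseteq_{S_s}b'$, then $b'\in X_s$.
- (H3) For every $k$ there is a finite $Z\subseteq N_s$ such that, for all $b\in X_s$ and all $S$ with $|S|\leq k$, some $a\in Z$ satisfies $a\sqsubseteq_S b$.

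*Proof.* View $D_d(a)$ as a finite structure that records its root, the sorts, and the decompositions of the non-bag elements of $D_{d-1}(a)$. Partition $N_s$ into finitely many classes according to the isomorphism type of this structure. Within a class, choose enumerations $\tau_1(a),\dots,\tau_n(a)$ of $D_d(a)$, without repetition, such that $\tau_i(a)\mapsto\tau_i(a')$ is always an isomorphism.

Consider pairs $(F,I)$, where $F$ is a non-empty subset of a class, $I\subseteq\{1,\dots,n\}$, and $\tau_i$ is constant on $F$ for each $i\in I$. Call $(F,I)$ *generic* if for every finite $S$ some $a\in F$ has $\tau_i(a)\notin S$ for all $i\notin I$.

Every such $F$ is a finite union of generic pieces, by induction on $n-|I|$. Indeed, suppose a finite $S$ shows that $(F,I)$ is not generic. Then $F$ is the union of the sets $\{a\in F\mid\tau_i(a)=c\}$ for $i\notin I$ and $c\in S$, and each of these is constant on one more coordinate. Starting from $I=\emptyset$, we cover $N_s$ by finitely many generic pieces.

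For each piece, choose $a_F\in F$ and put

$$C_F=\{\tau_i(a_F)\mid i\in I\},\qquad X_F=\{b\mid a_F\sqsubseteq_{C_F}b\}.$$

Let $X_s=\bigcup_F X_F$ and $S_s=\bigcup_F C_F$. The isomorphisms between members of $F$ fix $C_F$, so $F\subseteq X_F$. Hence $N_s\subseteq X_s$.

For (H1), quantify existentially over the $n$ values of $h$ in Definition 3, and name the members of $C_F$ by ground terms.

For (H2), compose the two witnessing maps. This is possible because a witness of $a_F\sqsubseteq_{C_F} b$ sends $D_i(a_F)$ into $D_i(b)$ for each $i\le d$.

For (H3), use genericity to choose, from each piece, a list of $k+1$ members whose sets $\{\tau_i(a)\mid i\notin I\}$ are pairwise disjoint. Let $Z$ consist of all chosen members. Given $b\in X_F$ and $|S|\le k$, one of the members $a$ chosen from $F$ has this set disjoint from $S$. Then $S\cap D_d(a)\subseteq C_F$. The isomorphism from $D_d(a)$ to $D_d(a_F)$, followed by a witness of $a_F\sqsubseteq_{C_F}b$, shows that $a\sqsubseteq_S b$. ∎

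**Hull Example.** For lists of bits with the rule $x:x:l\to x:l$, the irreducible lists are the alternating ones. With $d=2$, a hull is

$$\mathit{nil}\ \vee\ 0:\mathit{nil}\ \vee\ 1:\mathit{nil}\ \vee\ 0:1:l\ \vee\ 1:0:l .$$

It contains reducible lists. Nevertheless, it is closed under prepending a bit whenever this creates no redex at the root. The next lemma shows that hulls always have this closure property away from bags.

For base sorts put $X_s=N_s$. We omit the subscript when the sort is understood.

**Lemma 6.** Let $f$ be a tree constructor with result sort $s$. If $b_1,\dots,b_n\in X$, and $f(\bar b)$ is clear and is not a redex, then $f(\bar b)\in X_s$.

*Proof.* We use induction on the number of $b_i$ outside $N$. If there are none, then $f(\bar b)\in N_s\subseteq X_s$.

Otherwise choose such a $b_i$, which necessarily has tree sort. Let $u(z)$ be $f(\bar b)$ with its $i$-th argument replaced by $z$. Let $S$ be the union of two finite sets: the one given by Lemma 4 for condition (O2) on $u$, and the one given by Lemma 3 for the subterms of $u$ together with the constants $S_s$.

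By (H3) there is an $a\in N$ with $a\sqsubseteq_S b_i$. By Lemma 4, $u(a)$ is clear and is not a redex, so $u(a)\in X_s$ by the induction hypothesis. By Lemma 3, $u(a)\sqsubseteq_{S_s}u(b_i)$. Now apply (H2). ∎

## 5 A Complete Inductive Inference System

Let $\mathsf{IND}$ be the first-order theory, over $\Omega$ with a predicate $N$ on every sort, that has the following axioms.

**Free.** All true $\mathcal T$-sentences.

**Unfold.** For each tree constructor $f$,

$$N(f(\bar x))\ \leftrightarrow\ \bigwedge_i N(x_i)\wedge\neg\mathit{Redex}(f(\bar x)).$$

**Induction.** For each family of formulas $\psi_s(x)$ indexed by the tree sorts,

$$\Big(\bigwedge_{f}\forall\bar x\,\big(\bigwedge_{x_i\text{ of tree sort}}\psi(x_i)\to\psi(f(\bar x))\big)\Big)\ \to\ \bigwedge_s\forall x\,\psi_s(x),$$

where $f$ ranges over the tree constructors.

All these axioms hold in $(\mathcal T,N)$, and by Lemma 2 they form a decidable set. Free and Unfold prove $N(a)$ for every irreducible ground term $a$.

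**Theorem 2 (Completeness).** Consider an FVP theory over a monadic, bounded signature. For each translation $\varphi(\bar y)$ of a $\Sigma$-formula there is a $\mathcal T$-formula $\varphi^*(\bar y)$ such that

$$\mathsf{IND}\vdash N(\bar y)\to(\varphi\leftrightarrow\varphi^*).$$

In particular, a $\Sigma$-sentence holds in $T_{\Sigma/E\cup B}$ iff $\mathsf{IND}$ proves its translation.

*Proof.* The *rank* of a tree sort is the largest number of maximal bag occurrences in its ground terms. It is finite by boundedness, and it does not increase on passing to a reachable tree sort. Consider two statements.

- $P(r)$: For each tree sort $s$ of rank at most $r$, $\mathsf{IND}\vdash\forall x\,(N(x)\to X_s(x))$.
- $Q(r)$: Let $x$ have a base sort, or a tree sort of rank at most $r$. For each $\mathcal T$-formula $\varphi(x,\bar y)$ there is a $\mathcal T$-formula $\varphi^*(\bar y)$ with $\mathsf{IND}\vdash N(\bar y)\to\big(\exists x\,(N(x)\wedge\varphi)\leftrightarrow\varphi^*\big)$.

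For $x$ of base sort, $\exists x\,(N(x)\wedge\varphi)$ is already a $\mathcal T$-formula. So $Q(-1)$ holds. We show $Q(r-1)\Rightarrow P(r)\Rightarrow Q(r)$ for $r\geq0$.

*Step 1: $Q(r-1)$ implies $P(r)$.* Let $s$ have rank at most $r$. We first derive the true sentence

$$\sigma_s\;\equiv\;\forall x\,(N(x)\wedge\neg\mathit{Clear}(x)\to X_s(x)).$$

By Free, $\neg\mathit{Clear}(x)$ is equivalent to a finite disjunction of formulas $\exists\bar v\;x=u(\bar v)$. Each $u$ is a linear tree term consisting of a path of at most $d$ constructors down to a bag variable, with variables as all other arguments. Every tree variable of $u$ has rank at most $r-1$, since otherwise $u$ would have an instance with more than $r$ bags.

By Unfold, $N(u)$ is equivalent to the conjunction of $N(\bar v)$ and a $\mathcal T$-formula. Thus $\sigma_s$ is provably equivalent to a finite conjunction of sentences $\neg\exists\bar v\,(N(\bar v)\wedge\varphi)$, with $\varphi$ a $\mathcal T$-formula. Repeated use of $Q(r-1)$ makes $\sigma_s$ provably equivalent to a $\mathcal T$-sentence. That sentence is true, because $\mathsf{IND}$ is sound, and so it is an axiom. Hence $\mathsf{IND}\vdash\sigma_s$.

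Now apply Induction with $\psi_s(x)\equiv(N(x)\to X_s(x))$ for sorts of rank at most $r$, and $\psi_s\equiv\top$ for the others. For the inductive step, assume $N(f(\bar x))$. Unfold and the induction hypotheses give $X(x_i)$ for all $i$, as well as $\neg\mathit{Redex}(f(\bar x))$. If $f(\bar x)$ is clear, use Lemma 6, which by (H1) is a true $\mathcal T$-sentence and thus an axiom. If it is not clear, use $\sigma_s$. This proves $P(r)$.

*Step 2: $P(r)$ implies $Q(r)$.* Let $x$ have a tree sort of rank at most $r$. By Lemma 2 it suffices to treat a solved $\varphi$. After eliminating $x$, we must handle

$$\exists\bar v\,(N(t)\wedge\bar y=\bar t\wedge\varepsilon\wedge\beta). \tag{2}$$

Call a tree variable *loose* if it occurs in $t$ but not in $\bar t$. Loose variables have rank at most $r$.

We first move the loose variables away from all bags. View an element whose sort has rank at most $r$ as a tree, with its root at level $0$. A tree-sorted node that is not clear lies on one of the $d$ levels just above a bag. So at most $rd$ levels contain such nodes. Hence for some $\lambda\in\{d,2d,\dots,(rd+1)d\}$, all tree-sorted nodes on levels $\lambda-d,\dots,\lambda-1$ are clear. Cutting the tree at level $\lambda$ and at its maximal base subterms shows that Free contains

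$$\forall z\ \bigvee_{(\lambda,u)}\exists\,\mathit{vars}(u)\,\Big(z=u\wedge\bigwedge_{u'}\mathit{Clear}(u')\Big).$$

Here $u$ ranges over the finitely many linear tree terms that have constructors only at depths less than $\lambda$ and tree variables only at depth $\lambda$. The term $u'$ ranges over the non-variable subterms of $u$ at depth at least $\lambda-d$.

Expand each loose variable of (2) once in this way, with fresh variables, and distribute the disjunctions. In one disjunct, let $t'$ be the expanded $t$ and let $\bar z$ be its loose variables. Unfold $N(t')$ into the conditions $N(v)$ for its variables $v$ and $\neg\mathit{Redex}(u')$ for its non-variable subterms $u'$. We then have:

- Each such $u'$ either comes with the conjunct $\mathit{Clear}(u')$, or contains $\bar z$ only at depth at least $d$.
- For a base variable $v$, the condition $N(v)$ is a base formula.
- For a tree variable $v$ of $\bar t$, the condition $N(v)$ follows from $N(\bar y)$ by Unfold and can be dropped.

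Under the assumption $N(\bar y)$, the disjunct is therefore provably equivalent to

$$\exists\bar w\,\big(\psi(\bar y,\bar w)\wedge\exists\bar z\,(N(\bar z)\wedge\chi(\bar z,\bar w))\big),$$

where $\psi$ is a $\mathcal T$-formula and $\chi$ is a conjunction of conditions open in every $z\in\bar z$.

Fix $z\in\bar z$. Take $k$ from Lemma 4, treating all other variables as parameters, and take $Z$ from (H3). Then the universal closure of

$$X(z)\wedge\chi\ \to\ \bigvee_{a\in Z}\chi[z:=a]$$

is a true $\mathcal T$-sentence. Together with $P(r)$ and the provable facts $N(a)$ for $a\in Z$, it yields

$$\mathsf{IND}\vdash\ \exists z\,(N(z)\wedge\chi)\ \leftrightarrow\ \exists z\,\Big(\big(\bigvee_{a\in Z}z=a\big)\wedge\chi\Big).$$

Replacing each $N(z)$ in turn leaves a $\mathcal T$-formula. This proves $Q(r)$.

Finally, apply $Q(r)$, for the largest rank $r$, to the relativized quantifiers of a translation, innermost first. For a sentence, either $\varphi^*$ or its negation is an axiom. ∎

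*Proof of Theorem 1(1).* Given a sentence, enumerate the proofs of $\mathsf{IND}$ until its translation or the negation of its translation appears. By Theorem 2 the search terminates, and by soundness its answer is correct. The axioms are decidable uniformly in the input theory. Hulls are used only to show that a proof exists. ∎

The same search computes $\varphi^*$ for formulas with free variables. By Lemma 2, every first-order definable relation of the initial algebra is thus, effectively, the restriction to $N$ of a finite union of solved formulas.

## 6 The Limits of Decidability

### 6.1 Non-Monadic Signatures

*Proof of Theorem 1(3).* With free constructors, $\mathcal T$ is a reduct of the initial algebra. So it suffices to show that the theory of $\mathcal T$ is undecidable.

If (M1) fails for $+$, then $+$ has two distinct atoms. The elements with no other atomic factors form a definable free semigroup or monoid on two generators. Its theory is undecidable [21].

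Now assume that all associative operators are commutative, and that (M2) or (M3) fails for $+$ of sort $M$. We find a term $p(x,y)$ of sort $M$, injective in each argument, with the following property: for every $n$ there are $n$-element sets $A,A'$ such that the values $p(a,a')$, for $(a,a')\in A\times A'$, are pairwise distinct $+$-atoms.

Suppose (M2) fails because of a constructor $g$. If $g$ is associative, let $\oplus$ be $g$ and let $C$ be the empty context. Otherwise let $C$ be a ground context headed by $g$ whose hole has the sort of some associative operator $\oplus$. Put $p=C[x\oplus y]$. For a $\oplus$-atom $\alpha$, take

$$A=\{i\alpha\mid1\le i\le n\},\qquad A'=\{jn\alpha\mid1\le j\le n\},$$

with multiples formed by $\oplus$. The numbers $i+jn$ are distinct, and the values of $p$ are headed by $g$.

Suppose (M3) fails because of a constructor $f$. A shortest path from $M$ to the result sort of $f$ uses no associative constructor. It gives a term $p=C[f(\dots x\dots y\dots)]$, with $x,y$ of infinite sorts and all other arguments ground. Any disjoint $A,A'$ will do.

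Let $R_w(x,y)$ say that $p(x,y)$ is a summand of $w$. Every relation between $A$ and $A'$ is the restriction of some $R_w$. For the empty relation, start from larger sets and use a spare atom. The set $A$ itself is definable with parameters: by injectivity, it equals $\{x\mid R_w(x,a')\}$ for a fixed $a'\in A'$ and $w=\sum_{a\in A}p(a,a')$. The same holds for $A'$.

If $w_1$ codes a bijection between $A$ and $A'$, then as $w_2$ varies, the formula

$$\exists y\in A'\,\big(R_{w_1}(x',y)\wedge R_{w_2}(x,y)\big)$$

defines every binary relation on $A$.

Given a sentence $\theta$ about one binary relation, we can therefore write an $\Omega$-sentence saying that some choice of parameters defines a non-empty model of $\theta$. It is true if $\theta$ has a finite model, and false if $\theta$ has no model. These two sets of sentences are recursively inseparable by Trakhtenbrot's theorem [22]. ∎

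### 6.2 Unboundedly Many Bags

*Proof of the undecidability claim in Theorem 1(2).* Take $c[x,y]$ as in Section 2, with $x$ and $c$ of tree sort $s$, and with the bag variable $y$ at depth $\delta$. Fix an atom $\alpha$ of the sort of $y$ and a ground term $a$ of sort $s$. For every sort $s'$ that reaches $s$, fix a ground context $C_{s'}$ of sort $s'$ with a hole of sort $s$. All these $s'$ are tree sorts.

The *size* of a bag is its number of atoms, counted with multiplicity. Choose distinct positive numbers $m_{s'}$ that exceed the sizes of all ground bags in $c$, in $a$ and in these contexts. Choose $m$ larger than all of them, and put

$$\bot_{s'}=C_{s'}[c[a,m_{s'}\alpha]],\qquad \langle n\rangle=(m+n)\alpha .$$

Call $m_{s'}\alpha$ a *marker*, and call a bag *large* if its size is at least $m$. Each $\bot_{s'}$ contains exactly one marker and no large bag. In particular, none of these terms is a subterm of another.

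Fix a Presburger-definable relation $R\subseteq\mathbb N^2$ such that $\{n\mid n\,R^*\,0\}$ is undecidable. For example, take a two-counter machine with $Q$ states and an undecidable halting problem [24]. Code the configuration $(q,i,j)$, with $0\le q<Q$, by $1+q+Q\,2^i3^j$. Let $R$ describe one machine step, and relate halting configurations to $0$.

*Patterns for malformed sequences.* Let $G=\{c[t,\langle n\rangle]\mid t\in\mathcal T_s,\ n\ge0\}$. We claim that $\mathcal T_s\setminus G$ is the set of instances of finitely many terms.

Let $e$ exceed the flattened depth of $c[x,\alpha+\alpha]$ by at least two. Given a flattened $t\notin G$, form a linear term $P_t$ as follows. In each bag of size greater than $m$, keep $m$ atoms, including one different from $\alpha$ if there is one, and replace the rest by one fresh variable. Then replace all subterms at depth $e$ by fresh variables. Up to renaming there are finitely many $P_t$, and $t$ is an instance of $P_t$.

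Suppose an instance of $P_t$ were in $G$. After exchanging commutative arguments, the plain constructors of $c$ would then already occur in $t$. So would the ground bags of $c$, which are too small and too shallow to contain a variable of $P_t$. At the position of $y$, all retained atoms would be $\alpha$, so the bag of $t$ there would consist of at least $m$ copies of $\alpha$ and nothing else. Thus $t\in G$, a contradiction. This proves the claim.

Let $L_1$ consist of the terms $c[P_t,\langle1\rangle]$ and $c[P_t,\langle1\rangle+y]$, with $y$ fresh.

*Patterns for incorrect steps.* The set $\{(n,n')\mid n\geq1,\ \neg R(n,n')\}$ is Presburger-definable. It is therefore a finite union of linear sets $(n_0,n_0')+\sum_j\mathbb N\,(p_j,p'_j)$ [23]. For each of these and each subset $J$ of its periods, put in $L_2$ the term $c[c[x,b'],b]$, where

$$b=\langle n_0\rangle+\sum_{j\in J}p_jy_j,\qquad b'=\langle n'_0\rangle+\sum_{j\in J}p'_jy_j .$$

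Summands with coefficient zero are omitted. A pair $(\langle n\rangle,\langle n'\rangle)$ is an instance of one of the pairs $(b,b')$ iff $n\ge1$ and $\neg R(n,n')$.

*The theory.* Take $\Sigma=\Omega$ and the following rules:

- $l\to\bot_s$, for $l\in L_1\cup L_2$;
- $f(x_1,\dots,\bot_{s'},\dots,x_k)\to\bot_{s''}$, for each constructor $f$ with result sort $s''$ and each argument position whose sort $s'$ reaches $s$.

The lefthand sides are headed by tree constructors, so the rules are strictly coherent. The terms $\bot_{s'}$ are irreducible. Each step lowers the number of occurrences of tree constructors outside $\bot$-subterms, so rewriting terminates. Each step also produces a $\bot$-subterm, and an irreducible term that contains one is equal to it. Hence every reducible term of sort $s'$ has the unique normal form $\bot_{s'}$, and the rules are convergent.

For normalized $\theta$, the term $t\theta$ is reducible iff $u\theta$ is a redex for some non-variable subterm $u$ of $t$. So a complete set of variants of $t$ consists of $(t!,\mathit{id})$ and the pairs $(\bot,\sigma)$, where $\sigma$ is the normalized restriction to $\mathit{vars}(t)$ of a member of a complete set of unifiers of such a $u$ with a lefthand side. Restrictions that are not normalized are discarded. By (M1), $B_\Omega$-unification is finitary, so the theory is FVP.

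*The reduction.* The disequation $c[x,\langle n\rangle]\neq\bot_s$ is satisfiable iff some ground term $c[t,\langle n\rangle]$ is irreducible. We show that this holds iff $n\,R^*\,0$.

Suppose $c[t,\langle n\rangle]$ is irreducible and $n\ge1$. Then $L_1$ forces $t=c[t',\langle n'\rangle]$, and $L_2$ forces $R(n,n')$. Induction on the term gives $n\,R^*\,0$.

Conversely, suppose $n=n_k\,R\cdots R\,n_0=0$. Put $t_{-1}=a$ and $t_i=c[t_{i-1},\langle n_i\rangle]$. The term $t_k$ has no marker among its maximal bags, and hence no $\bot$-subterm. Its only large maximal bags are the displayed codes, and the only one at depth $\delta$ in $t_i$ is $\langle n_i\rangle$.

A subterm matching $L_1\cup L_2$ has a bag of size greater than $m$ at depth $\delta$. So it is some $t_i$ with $i\geq1$. By injectivity, the two arguments of $c$ in the pattern match $t_{i-1}$ and $\langle n_i\rangle$. Since $t_{i-1}\in G$, the pattern is not in $L_1$. If it were in $L_2$, then $b'$ would match $\langle n_{i-1}\rangle$, contradicting $R(n_i,n_{i-1})$. Thus $t_k$ is irreducible. ∎

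This completes the proof of Theorem 1.

## 7 Consequences for Reachability Logic

Let $\mathcal R=(\Sigma,E\cup B,R)$ be a topmost rewrite theory with finitely many rules, satisfying the requirements of [1]. A constrained pattern $u\mid\varphi$ denotes the set of states defined in the initial algebra by $\exists\bar y\,(x=u\wedge\varphi)$. We may now allow any first-order formula as a state predicate.

**Corollary 2.** Suppose $(\Sigma,E\cup B)$ is an FVP theory over a monadic signature, and that either the signature is bounded or the constructors are free. Then the following are decidable for first-order state predicates, with or without shared parameters:

1. emptiness and containment of predicates;
2. whether a predicate contains only terminating states, or no terminating state;
3. whether a predicate $P$ is an inductive invariant from a predicate $S_0$.

*Proof.* The rules are topmost and ground coherent. So the transition relation $x\to_{\mathcal R}x'$ is defined in the initial algebra by

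$$\bigvee_{(l\to r\ \mathit{if}\ \phi)\in R}\exists\bar y\,(x=l\wedge\phi\wedge x'=r).$$

Each question is then a first-order sentence. For instance, the third is

$$\forall x\,(S_0(x)\to P(x))\ \wedge\ \forall x,x'\,\big(P(x)\wedge (x\to_{\mathcal R}x')\to P(x')\big),$$

with any parameters quantified universally. Apply Theorem 1. ∎

In particular, the satisfiability and validity checks in the two inference rules of [1] are decidable for these theories. So are both hypotheses of the invariant method in [1, Corollary 1]. Indeed, by [1, Theorem 1], its premise $P\to^{\circledast}[P\sigma]$ holds exactly when $P$ is closed under transitions. This covers QLOCK with a two-list queue, including its equation for $\mathit{dupl}$.

Validity of arbitrary reachability formulas remains undecidable, since two-counter machines are topmost theories with free constructors.

## 8 Related Work and Conclusions

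The closest work is variant satisfiability [2] and its extension to user-defined predicates by Gutiérrez and Meseguer [3]. Both decide quantifier-free formulas. The first assumes compact constructors, and the second also uses patterns describing when each predicate fails. Later inductive provers use variant satisfiability as one rule among many [28]. Over monadic, bounded signatures, Theorem 1 removes these hypotheses and the restriction on quantifiers. The procedures of [2, 3] also apply to order-sorted theories and to some non-monadic signatures, so they are not subsumed.

Decidability for free term algebras is due to Mal'cev [6]; see also [7, 8]. It was extended to quasi-free theories such as commutativity [9], to shallow theories [10], and to regular membership constraints [11]. Quotients by finitely many ground equations were recently studied in [12]. None of these covers arbitrary nested, non-left-linear FVP rules. Section 3 combines standard techniques: elimination over a decidable base, as in [16], and the binary coding used to present Skolem arithmetic by tree automata [18].

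For arbitrary lefthand sides, ground reducibility is decidable [13, 14]. So is the first-order theory of the unary encompassment predicates [15], but that language has no constructors with which to relate quantified terms. The splitting in Lemma 5 is a sunflower argument, related to the pumping arguments of [14].

The idea of searching for an inductive invariant whose existence is guaranteed by a finiteness principle appears in the work of Seidl, Maneth and Kemper on tree transducers [20]. Chain conditions for equations between terms were used for program analysis in [19]. What is new here is the use of hulls to eliminate alternating quantifiers over normal forms, and the resulting completeness of induction.

On the negative side, Treinen [25] and Marcinkowski [26] proved undecidability for unsorted term algebras with an associative-commutative symbol, and Kapur et al. [27] proved it for ground reducibility modulo such symbols. Section 6 identifies the many-sorted signatures in which first-order undecidability arises, and keeps the counterexamples convergent and FVP.

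In conclusion, within the setting of Section 2, the finite variant property guarantees a decidable first-order theory exactly over the monadic, bounded constructor signatures. Our procedure is a proof search and comes with no complexity bound; the problem is already non-elementary for free term algebras with a binary constructor [29]. Computing hulls directly, and extending the classification to order-sorted signatures, are natural next steps.
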